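# Two Identities for Regression with Interconnected Communities: A Short Proof of the MAUD Estimation Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes in omics studies often form communities that are correlated with one another. Yang, Chen, Lee, Wang and Chen (2024) described such outcomes by the Multivariate Autoregressive regression model with Uniform-block Dependence (MAUD). Their main result is that ordinary and generalized least squares coincide, and that the maximum likelihood estimator is unique, consistent, asymptotically normal and efficient. Its proof combines uniform-block matrix algebra with a general likelihood theory for regression. We give a short, self-contained proof based on two exact identities. The first is the Pythagorean identity of least squares. The second writes a difference of scores as an explicit matrix times the difference of parameters. It yields the Fisher information, large-sample uniqueness and asymptotic normality without a Taylor expansion. We also make explicit the regularity conditions that the original statements leave implicit, and show by examples that they cannot be omitted.

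## 1. Introduction

A regression with hundreds of correlated outcomes calls for a parsimonious covariance model. The MAUD of Yang et al. (2024b) assigns one autoregressive parameter to each community of outcomes and one to each pair of communities. Inference in this model rests on their Theorems 1–3. These share a single proof in the supplement of that paper, and we treat them together as its main result.

That proof, the only one we know for this model, has three layers. It represents the covariance and precision matrices through the uniform-block algebra of Yang et al. (2024a) and differentiates the representation. It obtains the equality of the least squares estimators from a criterion of Lu and Schmidt (2012). It then checks the assumptions of three theorems and two lemmas of Magnus (1978), which supply the likelihood theory. The textbook alternative to the last layer is general M-estimation theory, which expands the score and controls the remainder (van der Vaart, 1998, Chapter 5).

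We work instead with the autoregressive matrix $K=I-\Upsilon$, whose square is the precision matrix. This matrix is affine in the dependence parameters, and the score involves only $K$ and $K^{-1}$. The elementary formula for a difference of inverses therefore linearizes the score exactly.

This approach has three benefits. First, it needs no formula for the inverse or determinant of a uniform-block matrix, and no general theorem on likelihood estimators. Second, one identity replaces the separate arguments for information, uniqueness and normality. Third, $K$ need not be positive definite. This matters because $K$ is indefinite in the simulations of Yang et al. (2024b), so a proof by concavity would not cover them.

Several ingredients are borrowed. The treatment of the regression coefficients is classical (Zellner, 1962; Anderson, 2003, Chapter 8), and the consistency step is the idea of Wald (1949). For uniqueness at a fixed sample size we differentiate with respect to the data, following Cox (2020), in the form used by Wang (2026). Pázman (1986) gives an earlier result for curved exponential families. The split into contrasts and community sums in that step underlies the canonical form of Archakov and Hansen (2020). Han et al. (2026) use a zero diagonal to determine the signs of eigenvalues, and our Proposition 1 is a trace version of that idea. Our contribution is the short route through the whole result and the clarification of its hypotheses.

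Section 2 presents the model, the identities and the theorems. Section 3 examines the hypotheses, and Section 4 is a discussion. The technical conditions and the proofs are in the Supplementary Material at the end of the paper.

## 2. Methodology

### 2.1 The model in terms of its autoregressive matrix

Let $R$ outcomes be divided into $G$ communities of sizes $L_1,\dots,L_G\ge 2$, with indicator vectors $\mathbf 1_1,\dots,\mathbf 1_G\in\mathbb R^R$. Define
$$
W_{gg}=\mathbf 1_g\mathbf 1_g^\top-\operatorname{diag}(\mathbf 1_g),\qquad W_{gh}=\mathbf 1_g\mathbf 1_h^\top+\mathbf 1_h\mathbf 1_g^\top\quad(g<h).
$$
We also list these matrices as $W_1,\dots,W_d$, where $d=G(G+1)/2$. They are symmetric, have zero diagonal, and are linearly independent because their supports are disjoint and nonempty. For $\gamma\in\mathbb R^d$ put
$$
\Upsilon(\gamma)=\sum_j\gamma_jW_j,\qquad K=I_R-\Upsilon(\gamma),\qquad \Omega=K^2,\qquad \Sigma=K^{-2},
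$$
the last when $K$ is invertible. As in the theorems of Yang et al. (2024b), the innovations have identity covariance. The MAUD then states that
$$
y_i\sim N(Bx_i,\Sigma),\qquad i=1,\dots,n,
$$
independently, where the $x_i\in\mathbb R^p$ are fixed.

The parameter is $\theta=(\beta^\top,\gamma^\top)^\top$, with $\beta=\operatorname{vec}(B^\top)\in\mathbb R^{Rp}$ and $\gamma\in\Theta$. The unscaled dependence parameter is $\rho=D\gamma$, where $D$ is diagonal with entries $\{(L_g-1)(L_h-1)\}^{1/2}$. A subscript $0$ marks true values. Limits are taken as $n\to\infty$ with $p$ and the communities fixed.

Write $Y=(y_1,\dots,y_n)$, $X=(x_1,\dots,x_n)$, $Q=XX^\top$ and $S(\beta)=n^{-1}(Y-BX)(Y-BX)^\top$. Up to a constant, the log-likelihood is
$$
\ell_n(\beta,\gamma)=nf\{\gamma;S(\beta)\},\qquad f(\gamma;S)=\log|\det K|-\tfrac12\operatorname{tr}(SK^2).
$$
The estimators under study are
$$
\widehat B=YX^\top Q^{-1},\qquad \widehat\beta=\operatorname{vec}(\widehat B^\top),\qquad \widehat\gamma\in\operatorname*{arg\,max}_{\gamma\in\Theta}f(\gamma;\widehat S),\qquad \widehat\rho=D\widehat\gamma,
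$$
where $\widehat S=S(\widehat\beta)$. Ties are broken by any measurable rule depending on $\widehat S$.

### 2.2 Two exact identities

For a symmetric matrix $S$, let $u(\gamma;S)=\nabla_\gamma f(\gamma;S)$. With $K'=K(\gamma')$, define $d\times d$ matrices $H$ and $\mathcal I$ by
$$
H_{jk}(\gamma,\gamma';S)=\operatorname{tr}(W_jSW_k)+\operatorname{tr}(W_jK^{-1}W_kK'^{-1}),
$$
$$
\mathcal I_{jk}=\tfrac12\operatorname{tr}(M_jM_k),\qquad M_j=K_0^{-1}W_j+W_jK_0^{-1}.
$$

**Lemma 1 (The two identities).** *Suppose that $Q$, $K$ and $K'$ are invertible. For every symmetric $R\times R$ matrix $A$,*
$$
n\operatorname{tr}\{AS(\beta)\}=n\operatorname{tr}(A\widehat S)+(\beta-\widehat\beta)^\top(A\otimes Q)(\beta-\widehat\beta).\tag{1}
$$
*For every symmetric $S$,*
$$
u(\gamma';S)-u(\gamma;S)=H(\gamma,\gamma';S)\,(\gamma-\gamma').\tag{2}
$$
*Moreover, $H(\gamma_0,\gamma_0;\Sigma_0)=\mathcal I$.*

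### 2.3 Properties of the estimators

The theorems use four conditions, stated in Section S1. Condition A is the setting of the original paper. Condition B says that $\gamma_0$ is identified, Condition C that the derivatives of $\Omega$ at $\gamma_0$ are linearly independent, and Condition D that $\gamma_0$ is an interior point. Efficiency means that the exact or limiting normal law has the inverse Fisher information as its covariance.

**Theorem 1 (The regression coefficients).** *Assume Condition A.*

1. *The ordinary least squares (OLS) estimator $\widehat\beta$ equals the generalized least squares (GLS) estimator and every iterate of feasible GLS.*
2. *For every $n$, $\widehat\beta\sim N(\beta_0,\Sigma_0\otimes Q^{-1})$, independently of $\widehat\gamma$. Thus $\widehat\beta$ is normal and efficient, both exactly and asymptotically.*
3. *The estimator $\widehat\beta$ is consistent if and only if $Q^{-1}\to0$. This holds in particular when $Q/n$ has a positive definite limit.*

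**Theorem 2 (The dependence parameters).** *Assume Condition A.*

1. *The maximizers of $\ell_n$ are exactly the pairs $(\widehat\beta,\gamma)$ in which $\gamma$ maximizes $f(\cdot\,;\widehat S)$. Hence $\widehat\gamma$ and $\widehat\rho$ are maximum likelihood estimators.*
2. *Under Condition B, they are consistent.*
3. *Under Conditions B–D, the maximizer is unique with probability tending to one, and*
$$
\sqrt n(\widehat\gamma-\gamma_0)\xrightarrow{d}N(0,\mathcal I^{-1}),\qquad \sqrt n(\widehat\rho-\rho_0)\xrightarrow{d}N(0,D\mathcal I^{-1}D).
$$
*Both estimators are asymptotically efficient.*
4. *For each fixed $n\ge p+G$, almost surely all maximizers have the same $\Omega$. If $\gamma\mapsto\Omega$ is injective on $\Theta$, the maximizer is therefore almost surely unique.*

**Theorem 3 (The joint estimator).** *Assume Condition A. The Fisher information at $\theta_0$ is*
$$
\Psi=\operatorname{Bdiag}(\Omega_0\otimes Q,\;n\mathcal I),\qquad n\mathcal I_{jk}=\frac n2\operatorname{tr}\Big(\frac{\partial\Omega}{\partial\gamma_j}\,\Sigma\,\frac{\partial\Omega}{\partial\gamma_k}\,\Sigma\Big)\Big|_{\gamma=\gamma_0}.
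$$
*It is positive definite if and only if Condition C holds. The estimator $\widehat\theta$ solves the score equation $\nabla_\theta\ell_n=0$ whenever $\widehat\gamma$ is interior to $\Theta$. Under Conditions B and D, this event has probability tending to one.*

Conditions B and C are automatic for almost every true value.

**Proposition 1 (A spectral criterion).** *Suppose that no nonempty subcollection of the eigenvalues of $K_0$, counted with multiplicity, sums to zero. Then Conditions B and C hold, whatever $\Theta$ is. The supposition is true whenever $K_0$ is positive definite, and for all $\gamma_0$ outside the zero set of a nonzero polynomial.*

## 3. Examples on the Scope of the Theorems

Theorems 1–3 cover every conclusion of the corresponding theorems of Yang et al. (2024b), but they carry qualifications that are not printed there. The following examples are compatible with Conditions 1–6 of that paper. They show that the conclusions fail without these qualifications. None of them is used in the proofs.

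***Identification and information.*** Let $G=2$, $L_1=L_2=2$ and $x_i=1$. Put $\gamma^t=(\gamma_{11},\gamma_{12},\gamma_{22})=(0,t,2)$, and let $\Theta$ be a small closed ball about $\gamma^0$. The matrix $K(\gamma^0)$ has eigenvalues $1,1,-1,3$. It fixes $\mathbf 1_1$ and negates $\mathbf 1_2$, so it anticommutes with $W_{12}$. Hence
$$
\Omega(\gamma^t)=K(\gamma^0)^2+t^2W_{12}^2.
$$
No estimator is consistent at both $\gamma^t$ and $\gamma^{-t}$ for $t\ne0$, and the information at $\gamma^0$ is singular. In particular, the linear independence asserted in the original proof, which is our Condition C, has exceptions.

***The design.*** If $p=1$ and $x_i=1/i$, then $Q/n$ has a finite limit, as the original Condition 5 requires. However, $Q$ is bounded, so $\widehat\beta$ is inconsistent.

***The boundary.*** If $G=1$ and $\gamma_0$ is an endpoint of an interval $\Theta$, then $\widehat\gamma-\gamma_0$ has only one sign, and the normal limit fails.

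Even for an interior $\gamma_0$, the score equation cannot hold almost surely at a fixed $n$. Let $w$ be a unit vector supported in the first community with $w^\top\mathbf 1_1=0$. Then $W_{11}w=-w$ and $Kw=(1+\gamma_{11})w$. By the score formula (S1) below,
$$
u_{11}(\gamma;c\,ww^\top)=-c(1+\gamma_{11})-\operatorname{tr}(W_{11}K^{-1}).
$$
The eigenvalue $1+\gamma_{11}$ is bounded away from zero on $\Theta$. So for large $c$ the score has no root in $\Theta$ when $\widehat S$ is close to $c\,ww^\top$, an event of positive probability.

***Uniqueness in small samples.*** The original proof deduces uniqueness from consistency, which corresponds to Theorem 2(3). At a fixed sample size, the original bound $n>\max(p,d)$ does not suffice.

Take $G=4$, all $L_g=2$, $p=10$ and $n=11$. Let $\Theta_1$ consist of the parameters whose only nonzero entries are $(\gamma_{gh})_{g\le2<h}=U/4$, with $U$ a $2\times2$ orthogonal matrix. On $\Theta_1$, the matrix $K$ is positive definite and $\det K=9/16$. Since $n-p=1$, we have $n\widehat S=tt^\top$ for a nondegenerate Gaussian vector $t$. Collect its four community sums into $a,b\in\mathbb R^2$. Then
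$$
\|Kt\|^2=\|t\|^2+\tfrac18(\|a\|^2+\|b\|^2)-a^\top Ub.
$$
The rotation and the reflection that take $b/\|b\|$ to $a/\|a\|$ both maximize the likelihood over $\Theta_1$.

Now let $\gamma_0=0$ and $\Theta=\Theta_1\cup\{\gamma:\|\Upsilon(\gamma)\|_{\mathrm{op}}\le1/4\}$. Conditions A–D hold, and $\gamma\mapsto\Omega$ is injective because $K$ is positive definite throughout. For $t$ near a large multiple of the vector of ones, the two tied points give $\|Kt\|^2$ close to $\|t\|^2/4$. The added points give at least $9\|t\|^2/16$. The tie therefore persists with positive probability.

## 4. Discussion

The estimation theory of the MAUD follows from two features of the model. All outcomes share one design, which gives (1), and $K$ is affine in $\gamma$, which gives (2). The community structure enters the proofs only in Theorem 2(4). The other results hold with the same proofs for any linearly independent symmetric weight matrices with zero diagonal. Like the original theorems, they concern a known partition and a fixed number of outcomes.

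---

# Supplementary Material

## S1. TECHNICAL CONDITIONS

**Condition A.** The set $\Theta\subset\mathbb R^d$ is compact and contains $\gamma_0$, and $K(\gamma)$ is invertible on $\Theta$. The parameter $(\beta,\gamma)$ ranges over $\mathbb R^{Rp}\times\Theta$. Also, $n>p$ and $X$ has rank $p$.

**Condition B.** If $\gamma\in\Theta$ and $\Omega(\gamma)=\Omega_0$, then $\gamma=\gamma_0$.

**Condition C.** If $K_0\Upsilon(v)+\Upsilon(v)K_0=0$ for some $v\in\mathbb R^d$, then $v=0$.

**Condition D.** The point $\gamma_0$ is interior to $\Theta$.

Condition A is contained in Conditions 1–6 of Yang et al. (2024b). We read their Condition 2 as full rank of the design, which is how their proof uses it.

## S2. PROOFS

Besides linear algebra and basic facts about normal vectors, we use the law of large numbers, the central limit theorem for i.i.d. vectors, and Slutsky's lemma. Theorem 2(4) also uses Rademacher's theorem: a locally Lipschitz function on a Euclidean space is differentiable almost everywhere.

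### Proof of Lemma 1

The residual matrix $E=Y-\widehat BX$ satisfies $EX^\top=0$. Hence
$$
nS(\beta)=EE^\top+(B-\widehat B)Q(B-\widehat B)^\top.
$$
Multiplying by $A$ and taking traces gives (1).

Since $\partial K/\partial\gamma_j=-W_j$,
$$
u_j(\gamma;S)=\operatorname{tr}\{W_j(SK-K^{-1})\}.\tag{S1}
$$
Now
$$
(SK'-K'^{-1})-(SK-K^{-1})=S(K'-K)+K^{-1}(K'-K)K'^{-1},
$$
and $K'-K=\sum_k(\gamma_k-\gamma'_k)W_k$. This gives (2).

Finally, expanding the product $M_jM_k$ gives
$$
\tfrac12\operatorname{tr}(M_jM_k)=\operatorname{tr}(W_jK_0^{-2}W_k)+\operatorname{tr}(W_jK_0^{-1}W_kK_0^{-1})=H_{jk}(\gamma_0,\gamma_0;\Sigma_0).\qquad\square
$$

### Proof of Theorems 1–3

***Step 1: least squares.*** The left side of (1) is the GLS criterion with weight matrix $I_n\otimes A$. For every positive definite $A$, its unique minimizer is $\widehat\beta$. Taking $A$ to be $\Omega_0$, or the current estimate of it, proves Theorem 1(1). Taking $A=\Omega(\gamma)$ gives
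$$
\ell_n(\beta,\gamma)=nf(\gamma;\widehat S)-\tfrac12(\beta-\widehat\beta)^\top(\Omega\otimes Q)(\beta-\widehat\beta).\tag{S2}
$$
The continuous function $f(\cdot\,;\widehat S)$ attains its maximum on $\Theta$, so (S2) proves Theorem 2(1). If $\widehat\gamma$ is interior, then $\widehat\theta$ is an interior maximizer and solves the score equation.

***Step 2: exact distributions.*** Complete $O_1=X^\top Q^{-1/2}$ to an $n\times n$ orthogonal matrix $(O_1,O_2)$. The matrix
$$
(Z_1,Z_2)=K_0(Y-B_0X)(O_1,O_2)
$$
has independent standard normal entries. Let $z_1,\dots,z_{n-p}$ be the columns of $Z_2$. Since $E=(Y-B_0X)O_2O_2^\top$,
$$
\widehat B-B_0=K_0^{-1}Z_1Q^{-1/2},\qquad \widehat S=\frac1n\sum_{i=1}^{n-p}K_0^{-1}z_iz_i^\top K_0^{-1}.\tag{S3}
$$
Thus $\widehat\beta\sim N(\beta_0,\Sigma_0\otimes Q^{-1})$, independently of $\widehat S$ and hence of $\widehat\gamma$. A centered normal vector tends to zero in probability exactly when its covariance does. This proves the rest of Theorem 1 except for efficiency. The law of large numbers also gives $\widehat S\to\Sigma_0$ in probability.

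***Step 3: information.*** We compute $\Psi=-\mathbb E\,\nabla^2\ell_n(\theta_0)$. By (S2),
$$
\nabla_\beta\ell_n=(\Omega\otimes Q)(\widehat\beta-\beta).
$$
So the $\beta$ block is $\Omega_0\otimes Q$, and the mixed block vanishes because $\mathbb E\widehat\beta=\beta_0$. The covariance of $\widehat\beta$ is the inverse of the $\beta$ block, which proves its efficiency.

Letting $\gamma'\to\gamma$ in (2) shows that $-\nabla_\gamma^2f=H(\gamma,\gamma;S)$. This is affine in $S$, and $\mathbb E S(\beta_0)=\Sigma_0$. Hence the $\gamma$ block is $nH(\gamma_0,\gamma_0;\Sigma_0)=n\mathcal I$. The trace formula in Theorem 3 follows because $\partial\Omega/\partial\gamma_j=-K_0M_jK_0$ at $\gamma_0$. Finally,
$$
v^\top\mathcal Iv=\tfrac12\big\|K_0^{-1}\{K_0\Upsilon(v)+\Upsilon(v)K_0\}K_0^{-1}\big\|_F^2.
$$
So $\mathcal I$, and with it $\Psi$, is positive definite exactly under Condition C.

***Step 4: consistency.*** Assume Condition B. If $\mu_1,\dots,\mu_R>0$ are the eigenvalues of $K_0^{-1}\Omega(\gamma)K_0^{-1}$, then
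$$
\delta(\gamma):=f(\gamma_0;\Sigma_0)-f(\gamma;\Sigma_0)=\tfrac12\sum_r(\mu_r-1-\log\mu_r).
$$
This function is continuous and nonnegative on the compact set $\Theta$, and it vanishes only at $\gamma_0$. If $\gamma$ maximizes $f(\cdot\,;S)$, the inequality $f(\gamma;S)\ge f(\gamma_0;S)$ rearranges to
$$
\delta(\gamma)\le\tfrac12\operatorname{tr}\big[(S-\Sigma_0)\{\Omega_0-\Omega(\gamma)\}\big].
$$
Since $\Omega$ is bounded on $\Theta$, all maximizers tend uniformly to $\gamma_0$ as $S\to\Sigma_0$. With Step 2, this proves Theorem 2(2) and the last sentence of Theorem 3.

***Step 5: uniqueness and normality.*** Assume Conditions B–D. The matrix $H$ is continuous and equals the invertible matrix $\mathcal I$ at $(\gamma_0,\gamma_0;\Sigma_0)$. By Step 4, there is therefore a neighborhood $\mathcal U$ of $\Sigma_0$ with the following property. For $S\in\mathcal U$, any two maximizers $\gamma,\gamma'$ are interior and $H(\gamma,\gamma';S)$ is invertible. Both scores vanish, so (2) gives $\gamma=\gamma'$. Since $P(\widehat S\in\mathcal U)\to1$, the uniqueness claim in Theorem 2(3) follows.

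On the same event, (2) with $(\gamma,\gamma')=(\widehat\gamma,\gamma_0)$ reads
$$
H(\widehat\gamma,\gamma_0;\widehat S)\,\sqrt n(\widehat\gamma-\gamma_0)=\sqrt n\,u(\gamma_0;\widehat S).
$$
The matrix on the left tends to $\mathcal I$ in probability. By (S1) and (S3), the $j$th coordinate on the right is
$$
\frac1{2\sqrt n}\sum_{i=1}^{n-p}\big(z_i^\top M_jz_i-\operatorname{tr}M_j\big)-\frac{p\operatorname{tr}M_j}{2\sqrt n}.
$$
The summands are i.i.d. and centered, and $\operatorname{cov}(z_i^\top M_jz_i,z_i^\top M_kz_i)=2\operatorname{tr}(M_jM_k)=4\mathcal I_{jk}$. So the right side tends in distribution to $N(0,\mathcal I)$. Slutsky's lemma gives
$$
\sqrt n(\widehat\gamma-\gamma_0)\xrightarrow{d}N(0,\mathcal I^{-1}),
$$
which is efficient by Step 3. Multiplying by $D$ gives the result for $\widehat\rho$, whose information per observation is $D^{-1}\mathcal ID^{-1}$. This proves Theorem 2(3).

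***Step 6: uniqueness at a fixed sample size.*** Let $n\ge p+G$. By (S3), $n\widehat S=TT^\top$, where the $R\times(n-p)$ matrix $T=K_0^{-1}Z_2$ has a density. The maximized log-likelihood
$$
F(T)=\max_{\gamma\in\Theta}\big\{n\log|\det K|-\tfrac12\|KT\|_F^2\big\}
$$
is locally Lipschitz because $\Theta$ is compact. It is therefore almost surely differentiable at $T$. For any maximizer $\gamma$, the expression in braces lies below $F$ and touches it at $T$, so $\nabla F(T)=-\Omega(\gamma)T$. Hence, for any two maximizers, $N=\Omega(\gamma)-\Omega(\gamma')$ satisfies $NT=0$.

Let $t$ be the first column of $T$, and let $P$ interchange two coordinates $r,s$ in the same community. Every $W_j$ commutes with $P$, so $N$ does too. With $e_r$ denoting the coordinate vectors,
$$
0=N(t-Pt)=(t_r-t_s)\,N(e_r-e_s).
$$
Almost surely the entries of $t$ are distinct, so the columns of $N$ agree within each community. Thus $N=N_1C$ for some matrix $N_1$, where $C=(\mathbf 1_1,\dots,\mathbf 1_G)^\top$. The $G\times(n-p)$ matrix $CT$ has a density, so it has rank $G$ almost surely. Then $N_1CT=0$ forces $N=0$. This proves Theorem 2(4). $\square$

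### Proof of Proposition 1

Let $\lambda_1,\dots,\lambda_R$ be the eigenvalues of $K_0$, and let $K=K(\gamma)$ satisfy $K^2=K_0^2$. The eigenvalues of $K$ are the $\lambda_r$ with some signs reversed. Since $\operatorname{tr}K=\operatorname{tr}K_0=R$, the reversed eigenvalues sum to zero. By hypothesis, none is reversed.

Choose orthonormal eigenbases with $Ka_r=\lambda_ra_r$ and $K_0b_s=\lambda_sb_s$. If $KV+VK_0=0$, then $(\lambda_r+\lambda_s)\,a_r^\top Vb_s=0$ for all $r,s$. No $\lambda_r+\lambda_s$ is zero, so $V=0$. Taking $V=K-K_0$ gives Condition B. Taking $K=K_0$ and $V=\Upsilon(v)$ gives Condition C.

The hypothesis clearly holds if all $\lambda_r>0$. In general, the product of all nonempty subcollection sums is a symmetric polynomial in the $\lambda_r$. It is therefore a polynomial in the coefficients of the characteristic polynomial of $K_0$, and hence in $\gamma_0$. It is nonzero at $\gamma_0=0$, where $K_0=I_R$. $\square$
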